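# Facility Location with Two Capacities Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric facility location has a constant-factor approximation when the cost of each facility is an arbitrary nondecreasing function of the demand it serves. We show that this does not extend to loads measured in two resources. In our model a client has a weight and a volume, separate from the demand that determines its service cost. Clients may be split, and each facility has an opening cost and two capacities that may not be exceeded.

We prove that this problem, even on a line, is as hard to approximate as arbitrary fixed-charge linear programming. It is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ on $N$ facilities and clients, for every fixed $\varepsilon>0$, even with unit demands and polynomially bounded integer data. With three resources and numbers written in binary, every program with only fixed charges can be encoded without using distances. Three is the right number here, since two resources without distances admit an $O(\log N)$-approximation.

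## 1 Introduction

A facility location instance asks which sites to open and how to distribute clients among them, trading the cost of the sites against the distance that the clients travel. In the *Universal Facility Location* problem of Mahdian and Pál [12], the cost of a site is any nondecreasing function of its load. Fixed costs, concave costs, and soft and hard capacities are all special cases.

Building on Pál, Tardos and Wexler [13], Mahdian and Pál obtained a $(7.88+\varepsilon)$-approximation by local search. The factor was lowered by Vygen [15], by Angel, Thang and Regnault [1], and finally to $5+\varepsilon$ by Bansal, Garg and Gupta [2]. The known hardness is the factor 1.463 of Guha and Khuller [8]. For unit demands, Li and Khuller [11] gave a logarithmic approximation that needs no triangle inequality.

These results allow a general cost function, but its argument is a single number. Less is known about richer loads. A submodular cost common to all facilities has approximability $\Theta(\log\log N)$ in the value-oracle model [6]. Li and Khuller [11] treat several linear constraints per facility, but exceed those constraints. Sandeep [14] proves lower bounds for vector packing that grow with the number of resources.

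In this paper we ask how far the theorem of Mahdian and Pál extends when the load is a vector of fixed dimension. We prove three results, all for exact hard capacities and splittable clients.

- **Two resources on a line.** Every fixed-charge linear program can be written as such an instance, with an arbitrarily small additive error (Theorem 4.3). Hence, as a function of the number of facilities with positive opening cost, the approximation ratio does not get worse if we add resources or give up the triangle inequality.
- **Small numbers.** The two-resource problem is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$, even with unit demands and polynomially bounded integers (Theorem 4.5). With one resource and such data, $O(\log N)$ is achievable.
- **No distances.** Three resources encode every program that has only fixed charges, using numbers of polynomial bit length (Theorem 5.3). Two resources admit an $O(\log N)$-approximation (Proposition 5.4).

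The results apply to both subproblems behind the algorithm of [12]. Its add operation assigns clients to given capacities, which is a minimum cost flow problem for one resource and general linear programming for two. Its pivot operation solves a covering knapsack problem, which with three resources has no polylogarithmic approximation unless P = NP.

The closest precedents are the theorems of Itai [9] and of De Loera and Onn [4], which express linear programs as two-commodity flows and as three-way transportation problems. Such encodings prescribe which variables occur in each constraint. Here any client may use any facility, and all clients draw on the same two resources. We enforce the missing restrictions by making the capacities so tight that Jensen's inequality holds with equality. The underlying connection between packing and concave functions goes back to Blackwell [3]. The three-resource construction uses the familiar representation of matrices by planar networks (see [7]).

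Section 2 defines the problems. Section 3 gives the two-resource construction and Section 4 analyzes it. Section 5 treats instances without distances, and Section 6 lists open questions.

## 2 Definitions

### 2.1 Facility location with several resources

An instance of *$k$-CFL* has a set of facilities and a set of clients, $N$ in total, with metric distances $c$. Facility $\phi$ has an opening cost $f_\phi\ge0$ and a capacity $u_\phi\in\mathbb Q^k_{\ge0}$. Client $j$ has a demand $d_j>0$ and a nonzero requirement $a_j\in\mathbb Q^k_{\ge0}$. We choose a set $S$ of facilities and fractions $z_{\phi j}\ge0$ so as to

$$
\begin{array}{lll}
\text{minimize}&\sum_{\phi\in S}f_\phi+\sum_{\phi\in S}\sum_j d_jc_{\phi j}z_{\phi j}\\[1ex]
\text{subject to}&\sum_{\phi\in S}z_{\phi j}=1&\text{for all } j,\\[1ex]
&\sum_j z_{\phi j}a_j\le u_\phi&\text{for all }\phi\in S.
\end{array}
$$

The case $k=1$, $a_j=d_j$ is the usual hard-capacitated problem. If $k=1$ and the $a_j$ and $u_\phi$ are polynomially bounded integers, we can cut client $j$ into $a_j$ unit pieces and obtain an $O(\log N)$-approximation from [11].

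For $k=2$ we call the coordinates *weight* and *volume*. The *density* of a client with positive volume is its weight divided by its volume.

### 2.2 Fixed-charge linear programs

A *fixed-charge linear program* consists of a nonempty polytope $P\subseteq[0,1]^n$ given by rational inequalities, charges $f\ge0$, and linear costs $g\ge0$. The goal is to minimize

$$\operatorname{val}(x)=\sum_{i:\,x_i>0}f_i+\sum_i g_ix_i\qquad\text{over }x\in P.$$

We write $m$ for the number of positive charges, or the number of facilities with positive opening cost.

Every $k$-CFL instance, metric or not, is such a program with the same $m$: introduce a variable $y_\phi$ with charge $f_\phi$ and require $z_{\phi j}\le y_\phi$. Every program has an easy $(m+1)$-approximation. Guess the largest charge paid by an optimum, set the variables with larger charges to zero, and minimize $g\cdot x$.

A program is in *standard form* if

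$$P=\Big\{x\ge0:\ \sum_i x_i=1,\ \ Ax=b\Big\},\qquad A\in\{0,1\}^{r\times n},\quad r\ge1,\quad n\ge2.$$

**Lemma 2.1** *Every program can be put in standard form in polynomial time, by rescaling and by adding variables of zero charge and zero cost.*

**Proof.** Add slack variables and clear denominators. A variable equal to $2x$ is obtained from the equations $x'=x$ and $x''=x+x'$. By expanding the coefficients in binary, we may therefore assume that they all lie in $\{0,1,-1\}$.

Suppose there are now $n'$ variables. They are bounded by a number $K$ of polynomial bit length. For each variable $x$, add a variable $\bar x\ge 0$ with $x+\bar x=K$, and replace each term $-x$ by $\bar x-K$. The matrix is now 0/1, and the variables sum to $Kn'$. Divide the variables by $Kn'$ and multiply the linear costs by $Kn'$. ∎

For a program in standard form, a vector $x\ge0$ is *$\rho$-feasible* if it satisfies each of the $r+1$ equations up to an additive error $\rho$. The next fact is standard.

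**Lemma 2.2** *One can compute $\Gamma\ge1$ of polynomial bit length with the following property. If $x$ is $\rho$-feasible and $\rho<1/\Gamma$, then some $x'\in P$ has $\operatorname{supp}x'\subseteq\operatorname{supp}x$ and $\|x-x'\|_1\le\Gamma\rho$.*

**Proof.** Consider the polytope of pairs $(\tilde x,\tilde\rho)$ such that $0\le\tilde\rho\le1$, the vector $\tilde x$ is $\tilde\rho$-feasible, and $\operatorname{supp}\tilde x\subseteq\operatorname{supp}x$. All these vectors have $\|\tilde x\|_1\le2$. By Cramer's rule we can choose $\Gamma$, independently of $x$, so that every vertex has $\tilde\rho=0$ or $\tilde\rho\ge4/\Gamma$.

Write $(x,\rho)$ as a convex combination of vertices. Those of the second kind have total coefficient $\omega\le\Gamma\rho/4<1$. Let $x'$ be the weighted average of the others. Then $\|x-x'\|_1\le4\omega\le\Gamma\rho$. ∎

## 3 The construction

Fix a program in standard form and let $T=3r+1$. Each variable becomes a chain of facilities at one point of the line. Clients of large demand $W$ pass the value of the variable along its chain. Clients of small demand $d$ move between the chains and enforce the equations. We choose $W\ge2\max_i g_i$ and $d>0$ later.

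**Facilities.** For each variable $i$, define integers $0=\tau_{i,-1}<\tau_{i,0}<\dots<\tau_{i,2r}=T$ by

$$\tau_{i,2t}=3t+1\quad(0\le t\le r),\qquad \tau_{i,2t-1}=3t-A_{ti}\quad(1\le t\le r).$$

The gaps $h_{il}=\tau_{il}-\tau_{i,l-1}$ are all 1 or 2. *Column $i$* contains the following facilities.

- For $0\le l\le2r$, a *free* facility $(i,l)$ at position $i$, with opening cost 0 and capacity $4(\tau_{il},1)$. We call $\tau_{il}$ its *grade*.
- One *paid* facility at position $i+g_i/W$, with opening cost $f_i$ and capacity $(1,0)$.

**Local clients.** Put

$$a_{il}=\frac{(\tau_{i,l-1}+\tau_{il},\ 2)}{h_{il}}\quad(0\le l\le2r),\qquad a_{i,2r+1}=(1,0).$$

For $1\le l\le2r+1$, column $i$ has a *local* client $[i,l]$ at position $i$, with requirement $a_{il}$ and demand $W$. The last one, which has no volume, is the *pendant* of the column. The vector $a_{i0}$ equals $(1,2)$ for all $i$.

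Let $v_{il}\le 2$ be the volume of $a_{il}$. The quantity "weight minus $\tau_{il}$ times volume" equals $-1$ for $a_{il}$ and $+1$ for $a_{i,l+1}$. Consequently

$$a_{il}+a_{i,l+1}=(v_{il}+v_{i,l+1})\,(\tau_{il},1)\qquad(0\le l\le 2r).\tag{1}$$

**Global clients.** Let $y_l(\xi)=\xi$ for odd $l$, and $y_l(\xi)=1-\xi$ for even $l$. For $x\in P$ and $\tau\in\{1,\dots,T\}$, define

$$V_\tau=\sum_{(i,l):\,\tau_{il}=\tau}\Big(4-y_l(x_i)(v_{il}+v_{i,l+1})\Big).\tag{2}$$

Every summand is nonnegative.

The number $V_\tau$ does not depend on the choice of $x\in P$. To see this, note that $v_{i,2t-1}=1+A_{ti}$ and $v_{i,2t}=2-A_{ti}$ for $1\le t\le r$. If row $t$ of $A$ contains $n_t$ ones, then

$$V_{3t-1}=4n_t-3b_t,\qquad V_{3t}=4(n-n_t)-3(1-b_t).\tag{3}$$

For $\tau=3t+1$, the sum (2) depends on $x$ only through $\sum_i x_i$ and $Ax$, which are constant on $P$.

There are at most $T+1$ *global* clients, all at position 0 and of demand $d$:

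- for each $\tau$ with $V_\tau>0$, a client $G_\tau$ with requirement $V_\tau(\tau,1)$;
- an *end* client with requirement $(n-1)(1,2)$.

**Lemma 3.1** *Each $x\in P$ gives a solution of cost at most $\operatorname{val}(x)+dn(T+1)$ that fills every free facility exactly.*

**Proof.** Give facility $(i,l)$ the load $y_l(x_i)(a_{il}+a_{i,l+1})$, taken from clients $[i,l]$ and $[i,l+1]$. For $l=0$, the first part is taken from the end client. By (1), the remaining capacity can be filled exactly from $G_{\tau_{il}}$. If $x_i>0$, open the paid facility of column $i$ and give it a fraction $x_i$ of the pendant.

Local clients are fully served because $y_{l-1}+y_l=1$. The end client is fully served because $\sum_i(1-x_i)=n-1$, and each $G_\tau$ is fully served by (2). Pendant $i$ pays $Wx_i\cdot g_i/W=g_ix_i$, the other local clients pay nothing, and each global client pays at most $dn$. ∎

We call these the *intended* solutions.

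## 4 The analysis

Fix any feasible solution. Its *leak* $\eta$ is the sum, over all local clients, of the fraction served outside the client's own column. Such a fraction travels at least $1/2$, so

$$\eta\le 2\cdot\text{cost}/W.\tag{4}$$

We show that a solution with small leak is close to an intended one. The main step is to show that the global clients stay at the right facilities, although moving them costs almost nothing.

### 4.1 Bounding the stray volume

Paid facilities hold no volume. By Lemma 3.1, the total volume of the clients equals the total volume capacity of the free facilities. Thus every free facility holds volume exactly 4.

Each client of positive volume has some *home* facilities:

- the homes of $[i,l]$ are $(i,l-1)$ and $(i,l)$;
- the homes of $G_\tau$ are the facilities of grade $\tau$;
- the homes of the end client are the facilities of grade 1.

Volume served anywhere else is *stray*. For a free facility $\phi$, let $\tau_\phi$ be its grade and $\sigma_\phi$ the stray volume that it holds. Let $w_{\phi j}$ be the volume of client $j$ at $\phi$, and $\theta_j$ the density of $j$. In this subsection $j$ ranges over the clients of positive volume. Define

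$$s_\phi=\sum_j w_{\phi j}(\tau_\phi-\theta_j)=4\tau_\phi-\sum_j w_{\phi j}\theta_j.$$

This is the weight capacity of $\phi$ left for pendants, so $s_\phi\ge0$.

**Lemma 4.1** *We have $\sum_\phi\sigma_\phi\le3\eta$ and $\sum_{\phi:\,\tau_\phi<T}s_\phi\le\eta/2$.*

**Proof.** Square the identity $T-\theta_j=(T-\tau_\phi)+(\tau_\phi-\theta_j)$, multiply by $w_{\phi j}$, and sum. This gives

$$\sum_{\phi,j}w_{\phi j}(T-\theta_j)^2-4\sum_\phi(T-\tau_\phi)^2=\sum_{\phi,j}w_{\phi j}(\tau_\phi-\theta_j)^2+2\sum_\phi(T-\tau_\phi)s_\phi .$$

The left side is the same for every feasible solution.

The quantity $(\tau_\phi-\theta_j)^2$ takes a common value $e_j$ at all homes of $j$. This value is $h_{il}^2/4$ for $[i,l]$, zero for $G_\tau$, and $1/4$ for the end client. An intended solution has no stray volume and has $s_\phi=0$ whenever $\tau_\phi<T$. Comparing our solution with an intended one, we get

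$$\sum_{\phi,j}w_{\phi j}\big((\tau_\phi-\theta_j)^2-e_j\big)+2\sum_\phi(T-\tau_\phi)s_\phi=0.\tag{5}$$

Volume served at home contributes nothing to the first sum. Stray volume is of two kinds.

The first kind belongs to a local client $[i,l]$ and is served outside column $i$. A fraction $z$ of this client contributes at least $-z\cdot(2/h_{il})\cdot(h_{il}^2/4)\ge-z$. So this kind contributes at least $-\eta$ in total. Its volume is at most $2\eta$.

The second kind belongs to a global client, or to a local client within its own column. Grades are positive integers and increase strictly along a column. Hence $|\tau_\phi-\theta_j|\ge\sqrt{e_j}+1$, and each unit of such volume contributes at least 1.

By (5), the volume of the second kind plus $2\sum_{\tau_\phi<T}s_\phi$ is at most $\eta$. Both claims follow. ∎

The coefficient of $s_\phi$ in (5) vanishes at grade $T$. This is why the construction tolerates the opening of extra paid facilities. They free weight capacity at grade $T$, but (5) is unaffected.

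### 4.2 Recovering a solution of the program

Let $o_i$ be the fraction of pendant $i$ served by the paid facility of column $i$.

**Lemma 4.2** *There is a $10T\eta$-feasible vector $x$ with $0\le x_i\le o_i$ for all $i$.*

**Proof.** Let $p_{il}$ and $q_{il}$ be the fractions of $[i,l]$ and $[i,l+1]$ served by facility $(i,l)$. For $l=0$, let $p_{i0}$ be half the volume of the end client served there. We write $s_{il}$ and $\sigma_{il}$ for the quantities of Section 4.1 at this facility.

Since $|\tau_\phi-\theta_j|\le T$, the calculation preceding (1) gives

$$|p_{il}-q_{il}|\le s_{il}+T\sigma_{il}\quad(l<2r),\qquad s_{i,2r}\le p_{i,2r}+T\sigma_{i,2r}.\tag{6}$$

*Each column carries one value.* For $1\le l\le2r$, the number $1-q_{i,l-1}-p_{il}$ is the stray fraction of $[i,l]$. It is at most that client's stray volume, because $v_{il}\ge1$. By (6), Lemma 4.1 and $T\ge4$,

$$\sum_i\sum_{l=1}^{2r}|p_{i,l-1}+p_{il}-1|\le \eta/2+3T\eta+3\eta\le4T\eta.$$

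Put $\xi_i=1-p_{i,2r}\in[0,1]$. Following each column down from index $2r$, we obtain $\sum_i|p_{il}-y_l(\xi_i)|\le4T\eta$ for every $l$.

*The value is paid for.* Let $\eta_i$ be the fraction of pendant $i$ served outside its column. Facility $(i,l)$ serves a fraction at most $s_{il}$ of this pendant, so $1\le o_i+\eta_i+\sum_l s_{il}$. By (6),

$$\xi_i\le o_i+\eta_i+T\sigma_{i,2r}+\sum_{l<2r}s_{il}.$$

Set $x_i=\min(\xi_i,o_i)$. Then $\sum_i|x_i-\xi_i|\le\eta+3T\eta+\eta/2\le4T\eta$. Using (6) again, for every $l<2r$ we have

$$\sum_i|p_{il}-y_l(x_i)|\le8T\eta,\qquad\sum_i|q_{il}-y_l(x_i)|\le12T\eta.\tag{7}$$

*The equations hold.* The end client has volume $2(n-1)$, of which at most $3\eta$ is stray. So $\sum_i p_{i0}$ is within $3\eta/2$ of $n-1$. By (7), $|\sum_i x_i-1|\le10T\eta$.

Now fix a row $t$. The facilities of grade $3t-1$ are the facilities $(i,2t-1)$ with $A_{ti}=1$. Together they hold volume $4n_t$. By (3), client $G_{3t-1}$ supplies $4n_t-3b_t$ of it, less its own stray volume. The rest is stray volume of other clients, or volume of local clients at home. Therefore

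$$\Big|\sum_{i:\,A_{ti}=1}(2p_{i,2t-1}+q_{i,2t-1})-3b_t\Big|\le3\eta.$$

By (7), $3|(Ax)_t-b_t|\le3\eta+28T\eta\le30T\eta$. ∎

### 4.3 Establishing the equivalence

**Theorem 4.3** *Given a fixed-charge linear program and a rational $\delta\in(0,1)$ in binary, one can construct in polynomial time a 2-CFL instance on a line, with the same $m$, such that:*

1. *every feasible $x$ gives a solution of cost at most $\operatorname{val}(x)+\delta$;*
2. *every solution of cost $C\le1/\delta$ gives, in polynomial time, a feasible $x$ with $\operatorname{val}(x)\le C+\delta$.*

**Proof.** Apply Lemma 2.1 and the construction with $d=\delta/(n(T+1))$. Part 1 is Lemma 3.1.

For part 2, choose $W$ so large that $\rho=20T/(\delta W)$ satisfies $\Gamma\rho(1+\max_i g_i)<\delta$. By (4) and Lemma 4.2, there is a $\rho$-feasible $x$ with $x_i\le o_i$. Its support lies in the set $I$ of columns whose paid facility is open. Moreover $g\cdot x\le\sum_i g_io_i$, which is at most the service cost.

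Lemma 2.2 gives $x'\in P$, supported in $I$, with $g\cdot x'\le g\cdot x+\delta$. Thus minimizing the linear cost over the points of $P$ supported in $I$ finds a point of value at most $C+\delta$. ∎

**Corollary 4.4** *Suppose that 2-CFL on a line has a polynomial-time $\alpha(m)$-approximation. Then for every $\varepsilon>0$, fixed-charge linear programming has a polynomial-time $(\alpha(m)+\varepsilon)$-approximation. So does non-metric $k$-CFL with $k$ part of the input.*

**Proof.** We may assume $\alpha(m)\le m+1$. One linear program decides whether the optimum is zero, and finds a solution if so. Otherwise the optimum lies between $2^{-L}$ and $2^L$, for a computable $L$ polynomial in the input size. Apply Theorem 4.3 with $\delta$ so small that $(m+1)(2^L+1)\le1/\delta$ and $(m+2)\delta\le\varepsilon2^{-L}$. ∎

### 4.4 Hardness with small numbers

In *Minimum Monotone Satisfying Assignment*, we are given an AND/OR formula of size $s$ and must satisfy it with as few true variables as possible. Dinur and Safra [5] proved that for every fixed $\varepsilon>0$ this is NP-hard to approximate within $2^{\log^{1-\varepsilon}s}$.

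**Theorem 4.5** *For every fixed $\varepsilon>0$, it is NP-hard to approximate 2-CFL within $2^{\log^{1-\varepsilon}N}$. This holds on a line, with unit demands, when all positions, opening costs, requirements and capacities are integers bounded by a polynomial in $N$.*

**Proof.** Take a formula with binary gates and $s$ nodes. Introduce a variable $X_\nu$ for each node and each input. Impose $X_{\rm root}=1$ and the following inequalities:

- $X_\nu\le X_\mu$ for each child $\mu$ of an AND gate $\nu$;
- $X_\nu\le X_\mu+X_{\mu'}$ for an OR gate $\nu$ with children $\mu,\mu'$;
- $X_\nu\le X_\mu$ for a leaf $\nu$ labeled by input $\mu$.

A satisfying assignment gives a solution in which the $X_\nu$ are truth values and the slacks are at most 2. Add slack variables and apply the last step of Lemma 2.1 with $K=2$. The resulting standard form has $n,r=O(s)$. Its variables have been divided by $n$, and $nb$ is integral.

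Give the inputs charge $\Lambda=n(T+1)$. All other charges and all linear costs are zero. Apply the construction with $d=1$ and $W=161\,Tns^2\Lambda$. By Lemma 3.1, a satisfying assignment with $\kappa\ge1$ true inputs gives a solution of cost at most $2\Lambda\kappa$.

Conversely, consider a solution of cost $C\le2\Lambda s$. By (4) and Lemma 4.2, it yields a $\rho$-feasible vector with $\rho<1/(4ns)$. Set an input to true if its paid facility is open. False inputs then have $X_\mu=0$.

After undoing the scaling, each inequality above holds up to an error $3n\rho$, because it is recovered from at most three equations. By induction, a false node has $X_\nu$ at most $3n\rho$ times the size of its subtree. But $X_{\rm root}\ge1-n\rho>3n\rho s$, so the root is true. This gives a satisfying assignment with at most $C/\Lambda$ true inputs. If instead $C>2\Lambda s$, the all-true assignment meets the same bound. Thus an $\alpha$-approximation for the instance gives a $2\alpha$-approximation for the formula.

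Finally, split each local client into $W$ equal clients of unit demand, and multiply all requirements and capacities by $nW$. All data are now integers of size $s^{O(1)}$, and $s\le N\le s^{O(1)}$. The theorem follows from [5], applied with $\varepsilon/2$. ∎

## 5 Instances without distances

We now set all distances to zero. The task is then to buy a cheapest set of facilities into which the clients fit. With one resource this is the covering knapsack problem. With three resources, we show that the requirement vectors can simulate a planar grid, and that a grid can simulate any linear system.

### 5.1 Grid systems

A *grid system* has clients at finitely many points of $\mathbb Z^2$, with polynomially bounded coordinates. Client $j$ has an amount $D_j\ge0$ to be distributed. Some points also carry a facility with an opening cost.

A facility at $(p,q)$ may serve only the three clients at $(p,q)$, $(p,q+1)$ and $(p+1,q)$. Missing clients are added with amount zero. For each pair $j,j'$ of its clients, the facility imposes one inequality

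$$\lambda z_j+\lambda' z_{j'}\le\mu\qquad(\lambda,\lambda',\mu\ge0)\tag{8}$$

on the amounts that it serves. The inequality $0\le0$ is allowed. A set of facilities is *feasible* if it can serve all clients.

**Lemma 5.1** *A grid system can be converted in polynomial time into a 3-CFL instance with zero distances that has the same facilities, opening costs and feasible sets.*

**Proof.** Give the client at $(p,q)$ the exponents $(e_1,e_2,e_3)=(-p,-q,p+q)$. Give a facility the coordinatewise maximum over its three clients, which is $(-p,-q,p+q+1)$. These three are the only clients whose exponents are all at most those of the facility. In each coordinate exactly two of them attain the maximum, and each pair does so in exactly one coordinate.

Let $B=1+\sum_j D_j$. Choose a small $\epsilon>0$ and then a large $M$, as specified below.

Fix a coordinate $\nu$. The pairs attaining the maximum in this coordinate are neighbors on a line $e_\nu=\text{const}$, and distinct facilities give distinct pairs. These pairs therefore form disjoint paths. Working along the paths, choose positive numbers $\gamma_j$ and $\kappa_\phi$ such that

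$$\gamma_j=\kappa_\phi(\lambda+\epsilon),\qquad\gamma_{j'}=\kappa_\phi(\lambda'+\epsilon)$$

whenever (8) is the inequality of $\phi$ for this coordinate. In resource $\nu$, give client $j$ the requirement $D_j\gamma_jM^{e_\nu(j)}$ and facility $\phi$ the capacity $\kappa_\phi(\mu+\epsilon B)M^{e_\nu(\phi)}$. Clients of amount zero are discarded. In terms of amounts, the capacity constraint reads

$$(\lambda+\epsilon)z_j+(\lambda'+\epsilon)z_{j'}+\sum_{h\ne j,j'}\frac{\gamma_h}{\kappa_\phi}M^{e_\nu(h)-e_\nu(\phi)}z_h\le\mu+\epsilon B.$$

Take $M$ so large that, in all these constraints, coefficients with a negative exponent are at most $\epsilon$, and those with a positive exponent are at least $(\mu+\epsilon B)/\epsilon$. Every grid assignment then satisfies the capacities.

Conversely, take an assignment that satisfies the capacities. A facility serves at most $\epsilon$ of each client other than its own three. Discarding these amounts leaves an assignment that satisfies all constraints of the grid system up to an error $\epsilon\max(B,N)$.

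For a fixed set of facilities, the least achievable error is the optimum of a rational linear program. It is either zero or at least $2^{-L}$, where $L$ is polynomial in the size of the grid system. Taking $\epsilon<2^{-L}/\max(B,N)$ forces it to be zero. All numbers used have polynomial bit length. ∎

### 5.2 Encoding a program

A *step* maps $U\in\mathbb R^w$ to $U'\in\mathbb R^{w+1}$ by

$$U'_j=\alpha_jU_j+(1-\alpha_{j-1})U_{j-1},$$

where the $\alpha_j$ are arbitrary rationals and $U_0=U_{w+1}=0$. Given a program in standard form, write all its equations, including $\sum_i x_i=1$, as $\bar Ax=\bar b$.

**Lemma 5.2** *One can find in polynomial time a sequence of steps that, for every $x$, maps the vector $(x_1,-x_1,\dots,x_n,-x_n)$ followed by $r+2$ zeros to the vector $(-\bar Ax,\ \mathbf 1^\top\bar Ax)$ padded with zeros on both sides.*

**Proof.** Regard the initial coordinates as registers. A *$\beta$-transfer* removes $\beta$ times the content of one register and adds it to another.

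A transfer from position $j$ to its right neighbor is one step, with $\alpha_j=1-\beta$ and all other $\alpha$'s equal to 1. A transfer to the left neighbor is also one step, with $\alpha_j=\beta$ and all other $\alpha$'s equal to 0. This second step also shifts every register one position to the right.

Transfers to the right, left and right with $\beta=2,\frac12,-1$ exchange two adjacent registers:

$$(u,v)\to(-u,\ v+2u)\to(v/2,\ v/2+u)\to(v,u).$$

Hence we can transfer between any two registers.

Use $r+1$ of the zero registers for the rows of $\bar A$. Whenever $\bar A_{ti}=1$, transfer from the register of $x_i$ to that of row $t$, as follows. If the former holds $\kappa x_i$ with $\kappa\ge1$, take $\beta=-1/\kappa$. This adds $-x_i$ to row $t$ and leaves $(\kappa+1)x_i$ behind. At the end, empty the first $2n$ registers into the last one. Steps preserve the sum of the coordinates, so the last register holds $\mathbf 1^\top\bar Ax$. ∎

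**Theorem 5.3** *Every fixed-charge linear program with $g=0$ reduces in polynomial time to 3-CFL with zero distances and numbers written in binary. The reduction preserves $m$, and solutions can be converted in both directions without increasing their cost. In particular, this case of 3-CFL is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ for every fixed $\varepsilon>0$.*

**Proof.** Put the program in standard form. Let $U^1(x),\dots,U^H(x)$ be the successive vectors of Lemma 5.2. Let $U^*$ be the final vector with $\bar Ax$ replaced by $\bar b$. Its coordinates sum to zero. Let $B\ge1$ bound the absolute values of the coordinates of $U^*$, and of all $U^t(x)$ for $x\in[0,1]^n$.

We build a grid system. *Position $j$ of layer $t$* means the point $(j,t-j)$. A facility there serves its own client and the clients at positions $j$ and $j+1$ of the next layer. Write $z_0,z_1,z_2$ for these three amounts. Each facility in layers $0,\dots,H-1$ has a *baseline* amount for each of its clients in layers $1,\dots,H$. The *deviation* $\zeta_k$ is $z_k$ minus its baseline. Pairs not mentioned below receive the inequality $0\le0$.

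- *Layer $-1$.* At position $2i-1$ there is an unconstrained facility of cost $f_i$. All other facilities have cost zero.
- *Layer $0$.* At position $2i-1$ there is a client of amount 1, and a facility with constraints $z_0+z_1\le1$ and $z_1+z_2\le1$. The baselines of $z_1$ and $z_2$ are 0 and 1.
- *Layers $1\le t<H$.* There is a facility for each coordinate $j$ of $U^t$, with all three baselines equal to $B$. Let $\chi=(-1,\alpha_j,1-\alpha_j)$, with $\alpha_j$ taken from step $t$, and let $k$ maximize $|\chi_k|$. For both indices $k'\ne k$, impose
$$|\chi_{k'}|\,\zeta_k+|\chi_k|\,\zeta_{k'}\le0.\tag{9}$$

In terms of amounts, (9) has the form (8). Each client in layers $1,\dots,H$ has an amount equal to the sum of its baselines, plus $U^*_j$ if it is at position $j$ of layer $H$.

The entries of $\chi$ sum to zero, so the two entries $\chi_{k'}$ are zero or opposite in sign to $\chi_k$. Adding the two inequalities (9) therefore gives $\zeta_0+\zeta_1+\zeta_2\le0$. Equality holds exactly when $\zeta$ is a multiple of $\chi$.

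Given $x\in P$, let the $i$th facility of layer 0 serve $(1-x_i,\ x_i,\ 1-x_i)$. The remaining amount $x_i$ of its own client goes to the facility of cost $f_i$. Give the facility at position $j$ of layer $t\ge1$ the deviations $U^t_j(x)\chi$. This assignment is feasible, and it pays $f_i$ only if $x_i>0$.

Conversely, take any feasible assignment. The deviations at each facility have a nonpositive sum. Summed over clients instead, they total $\sum_jU^*_j=0$. So the sum is zero at every facility.

The deviations at the $i$th facility of layer 0 are thus $(x_i,-x_i)$ for some $x_i\ge0$. If $x_i>0$, then $z_0<1$, and the facility of cost $f_i$ must be open. By induction on $t$, the client equations force the deviations at position $j$ of layer $t$ to be $U^t_j(x)\chi$. The last layer gives $U^H(x)=U^*$, so $x\in P$.

Now apply Lemma 5.1. Given a feasible set of facilities, a suitable $x$ can be found by linear programming. The hardness follows from the programs used in Theorem 4.5. ∎

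### 5.3 Two resources

Two resources cannot do the same unless P = NP. The following argument combines Blackwell's criterion [3] with a known covering algorithm.

**Proposition 5.4** *With zero distances, 2-CFL has a polynomial-time $O(\log N)$-approximation.*

**Proof.** Let $\Psi$ consist of the functions $a\mapsto a^1$, $a\mapsto a^2$ and $a\mapsto\min(a^1,\lambda a^2)$ for $\lambda\ge0$. We claim that $S$ is feasible if and only if

$$\sum_{\phi\in S}\psi(u_\phi)\ge\sum_j\psi(a_j)\qquad\text{for all }\psi\in\Psi.\tag{10}$$

Necessity holds because each $\psi$ is nondecreasing, positively homogeneous and superadditive.

For sufficiency, note that (10) forces $S\neq\emptyset$. By Farkas' lemma we must show that $\sum_j\min_{\phi\in S}\pi_\phi\cdot a_j\le\sum_{\phi\in S}\pi_\phi\cdot u_\phi$ for all $\pi_\phi\in\mathbb R^2_{\ge0}$. The function $\psi(a)=\min_\phi\pi_\phi\cdot a$ is homogeneous, and $\psi(\theta,1)$ is nonnegative, nondecreasing, concave and piecewise linear in $\theta$. So $\psi$ is a nonnegative combination of members of $\Psi$. Now use (10) and $\psi(u_\phi)\le\pi_\phi\cdot u_\phi$.

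As functions of $\lambda$, both sides of (10) are piecewise linear, vanish at zero, and are eventually constant. Together they have at most $N$ breakpoints. Hence $N+2$ of the inequalities imply the rest. We are left with a 0/1 covering program with at most $N+2$ constraints. Kolliopoulos and Young [10] approximate such programs within a factor logarithmic in the number of constraints. ∎

## 6 Conclusion

The constant factor of Mahdian and Pál allows any nondecreasing function of the demand served, but it does not extend to hard capacities on two resources. Already on a line, that problem has the full difficulty of fixed-charge linear programming.

Our results do not narrow the gap between 1.463 and 5 for the original problem. They also leave two questions about several resources.

First, Section 3 uses demands that are unrelated to both weight and volume. Is a constant factor possible when one of the two resources is the demand itself? By Theorem 5.3 it is not possible with three resources unless P = NP, since demands play no role at distance zero.

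Second, Theorem 5.3 uses exponentially large numbers, whereas Theorem 4.5 does not. We do not know the approximability of three resources without distances when the data are polynomially bounded.

## References

[1] E. Angel, N. K. Thang, and D. Regnault. Improved local search for universal facility location. *Journal of Combinatorial Optimization*, 29, 2015.

[2] M. Bansal, N. Garg, and N. Gupta. A 5-approximation for universal facility location. In *Proceedings of FSTTCS*, 2018.

[3] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

[4] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17:806–821, 2006.

[5] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89:247–254, 2004.

[6] A. N. Elmachtoub, B. Natura, and M. Neuwohner. Settling the approximability of submodular facility location. arXiv:2610.18828, 2026.

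[7] S. Fomin and A. Zelevinsky. Total positivity: tests and parametrizations. *Mathematical Intelligencer*, 22:23–33, 2000.

[8] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, 31:228–248, 1999.

[9] A. Itai. Two-commodity flow. *Journal of the ACM*, 25:596–611, 1978.

[10] S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, 71:495–505, 2005.

[11] J. Li and S. Khuller. Generalized machine activation problems. In *Proceedings of SODA*, 2011.

[12] M. Mahdian and M. Pál. Universal facility location. In *Proceedings of ESA*, 2003.

[13] M. Pál, É. Tardos, and T. Wexler. Facility location with nonuniform hard capacities. In *Proceedings of FOCS*, 2001.

[14] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. In *Proceedings of FOCS*, 2021.

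[15] J. Vygen. From stars to comets: Improved local search for universal facility location. *Operations Research Letters*, 35:427–433, 2007.
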